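# Monte Carlo goodness-of-fit tests for degree-corrected blockmodels converge in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact conditional test of the degree-corrected stochastic blockmodel compares an observed network with all simple graphs that have the same degrees and the same edge counts between blocks. It is computed by a Markov chain whose basic moves can fail even to connect this set. We prove that, under two regularity conditions, the chain started at the observed network mixes in polynomial time with high probability. The polynomial does not depend on the number of blocks, which may be as large as $n/\mathrm{polylog}(n)$. Different pairs of blocks may have unrelated densities, ranging from polylogarithmic degree to dense. For dense networks the node parameters within a block may vary by order $\log n$, which is optimal up to a constant factor.

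The proof finds independent discrete Gaussian noise inside the sufficient statistic. This turns the exact constraints of the conditional test into a convex quadratic penalty.

**Keywords:** algebraic statistics; exact conditional tests; Markov basis; mixing time; stochastic blockmodels; switch chain.

## 1. Introduction

Degree-corrected stochastic blockmodels (Karrer and Newman, 2011) are a standard description of networks with both communities and uneven degrees. Karwa et al. (2024) proposed to check the fit of the exponential family version, the $\beta$-SBM, by an exact conditional test in the manner of Diaconis and Sturmfels (1998). Given the block assignment and the sufficient statistic, the network is uniformly distributed on a finite set called its fiber. Their tests, for known and for latent blocks, rest on a random walk in this set. In their experiments its convergence is assessed by diagnostics.

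Convergence has been proved only in special cases. With one block, the fiber consists of the graphs with a given degree sequence. Rapid mixing of the switch chain on such sets is the conjecture of Kannan, Tetali and Vempala (1999), recently proved by Fu, Qin and Wang (2026) for bipartite graphs and by OpenAI (2026) for simple graphs. Amanatidis and Kleer (2019) proved rapid mixing for two blocks when the degree is constant on each block, and gave a sampler for certain other sparse two-block fibers. Erdős, Miklós and Toroczkai (2015) allowed many blocks of constant degree, but sampled only the balanced graphs in the fiber.

A theorem for all fibers is impossible. Almendra-Hernández, De Loera and Petrović (2024) showed that switches form a Markov basis when multiple edges are allowed, but that for simple graphs the size of the necessary moves grows with the number of blocks. The relevant statistical question is therefore whether the walk converges on the networks that the model actually produces.

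We show that it does, with heterogeneous degrees and a growing number of blocks. To our knowledge no such result was available even for three equal blocks with bounded parameters. The walk starts at the observed network and needs no estimate of the parameters. It follows that polynomially many steps approximate the exact conditional $p$-value, for every choice of test statistic.

The difficulty is that each dyad enters three constraints: two degrees and one block count. The classical method pairs up the edges on which two graphs differ, and is suited to two constraints per edge. We use pairing for the block counts alone. For the degrees, we show that a small part of the graph acts as independent Gaussian noise added to the rest. Conditioning on the degrees then produces an Ising model with a positive semidefinite penalty, which has a spectral gap even though the penalty is strong.

Several tools are borrowed. The extraction of noise combines the Bernoulli part method (Davis and McDonald, 1995) with the splitting of Nummelin (1978). The lattice Gaussian arguments follow Micciancio and Regev (2007) and Peikert (2010). Random pairings appear in Kannan, Tetali and Vempala (1999) and McQuillan (2013). The Ising estimate uses the Bochner method of Boudou et al. (2006), with positive definiteness entering as in Kondratiev, Kuna and Ohlerich (2013). The final entropy argument is that of Benjamini et al. (2015).

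**Outline of the paper.** The model and the chain are defined in § 2. In § 3 we state the main theorem, apply it to known and latent blocks, and show that degree heterogeneity must be restricted. In § 4 we give the inequality behind the theorem. We close with a discussion in § 5. The longer proofs are in Appendices A–D.

## 2. The $\beta$-SBM and its fibers

All graphs are simple and have node set $[n]$. An assignment $z:[n]\to[k]$ partitions the nodes into blocks $B_1,\dots,B_k$ of sizes $n_1,\dots,n_k$. Under the $\beta$-SBM the dyads of $G$ are independent, with edge probabilities given by
$$\log\frac{p_{uv}}{1-p_{uv}}=\alpha_{z(u)z(v)}+\beta_u+\beta_v .$$

The *profile* of a graph $g$ is the $n\times k$ array $r(g)$ whose entry $r_{uj}$ counts the neighbors of $u$ in $B_j$. Its rows are the degree spectra of Czabarka et al. (2015). For any array $r$, put
$$T(r)=\Big(\big(\textstyle\sum_j r_{uj}\big)_{u\in[n]},\ \big(\sum_{u\in B_i}r_{uj}\big)_{i,j\in[k]}\Big).$$
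The sufficient statistic $T(g)=T(r(g))$ records the degrees and the edge counts within and between blocks. Its level sets are the *fibers*, and $\mathbb P(G=g)$ is constant on each of them. Write $U_g$ for the uniform distribution on the fiber of $g$.

**Definition 2.1 (Regular model).** Let $\ell\ge\log n$ be an integer. The model is *$\ell$-regular* if

- **(R1)** $|\beta_u-\beta_v|\le\log \ell$ whenever $z(u)=z(v)$;
- **(R2)** $\sum_{w\in B_j\setminus\{u\}}p_{uw}(1-p_{uw})\ge \ell^{200}$ for every node $u$ and block $B_j$.

Condition (R2) is a lower bound on the variance of $r_{uj}(G)$. Nothing else is assumed about $k$, the block sizes or $\alpha$.

**Example 2.2.** Suppose that the $\beta_u$ are bounded and the blocks have sizes of order $n/k$. If all edge probabilities lie between $k(\log n)^{201}/n$ and $1-k(\log n)^{201}/n$, then the model is $\lceil\log n\rceil$-regular for large $n$. If $k$ and $\alpha$ are also bounded, $\ell$ can be taken of order $n^{1/200}$.

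A *switch* replaces edges $uw,vx$ by previously absent edges $vw,ux$, where the four nodes are distinct and $z(u)=z(v)$. These are the quadratic Markov moves of the $\beta$-SBM. We write $g\sim g'$ if the two graphs differ by a switch.

**Definition 2.3 (Switch chain).** A *switch chain of rate* $\kappa\in(0,1]$ is a symmetric Markov kernel $K$ that preserves $T$ and satisfies $K(g,g)\ge1/2$ for all $g$, and $K(g,g')\ge\kappa$ whenever $g\sim g'$.

The simplest example stays put with probability $1/2$, and otherwise draws $(u,v,w,x)$ uniformly from $[n]^4$ and switches if possible. It has rate $1/(2n^4)$. The definition also permits cubic or longer moves, such as those considered by Karwa et al. (2024).

## 3. Convergence of the Monte Carlo test

Let $d_t(g)=\|K^t(g,\cdot)-U_g\|_{\mathrm{TV}}$.

**Theorem 3.1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $G$ be drawn from an $\ell$-regular $\beta$-SBM on $n\ge n_0$ nodes, and let $K$ be a switch chain of rate $\kappa$. If $e^{-\ell}\le\delta\le1$ and $t\ge n^{C}/(\kappa\delta^{2})$, then*
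$$\mathbb P\big(d_t(G)>\delta\big)\le e^{-\ell}.$$

The proof is given in § 4 and the appendices. In particular, with probability at least $1-e^{-\ell}$, switches alone connect $G$ to all but a fraction $e^{-\ell}$ of its fiber.

### 3.1. Estimating conditional $p$-values

**Known block assignment.** For a goodness-of-fit statistic $S$, the exact conditional $p$-value and its Monte Carlo estimate are
$$p(g)=U_g\{g':S(g')\ge S(g)\},\qquad \hat p=\frac1t\sum_{s=1}^t\mathbf 1\{S(G_s)\ge S(g)\}.$$
Here $(G_s)$ is the chain started at $G_0=g$. This is the estimator in Algorithm 1 of Karwa et al. (2024).

**Corollary 3.2.** *In the setting of Theorem 3.1, let $t_0=\lceil n^C/(\kappa\delta^2)\rceil$ and $t\ge t_0/\delta$. For all $g$ outside a set of probability at most $2e^{-\ell}/\delta$, and for every statistic $S$,*
$$\mathbb E_g\big(\hat p-p(g)\big)^2\le7\delta .$$

*Proof.* Exclude the graphs with $d_{t_0}>\delta$, and the fibers in which such graphs form a fraction greater than $\delta$. By Markov's inequality the excluded set has the stated probability.

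Put $\psi(g')=\mathbf 1\{S(g')\ge S(g)\}-p(g)$. If $s\ge t_0$ and $s'\ge s+t_0$, then
$$|\mathbb E_g\,\psi(G_s)\psi(G_{s'})|\le\mathbb E_g\,d_{t_0}(G_s)\le d_{t_0}(g)+\mathbb E_{U_g}d_{t_0}\le3\delta .$$
The pairs not covered by this bound or its transpose form a fraction at most $4t_0/t$ of all pairs. ∎

**Latent block assignment.** Suppose that $(z,\alpha,\beta)$ is drawn from a prior supported on $\ell$-regular models. The Bayesian $p$-value of Karwa et al. (2024) averages the conditional $p$-values with weights $\mathbb P(z\mid G)$. Average their Monte Carlo estimates with the same weights. By Jensen's inequality and Corollary 3.2, the mean squared error is at most $7\delta+2e^{-\ell}/\delta$. This holds whether or not the blocks can be recovered. Computing the posterior is a separate task.

**Remark 3.3.** Suppose that an alternative has likelihood ratio at most $e^{\ell/2}$ with respect to some $\ell$-regular null model, except on an event to which the alternative gives probability $\eta$. Under that alternative, the exceptional set in Theorem 3.1 has probability at most $\eta+e^{-\ell/2}$. This covers all contiguous alternatives and, for the dense models in Example 2.2, likelihood ratios as large as $\exp(n^{c})$.

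### 3.2. Degree heterogeneity must be restricted

When the variances in (R2) are of order $n$, Theorem 3.1 allows the node parameters in a block to differ by $(\log n)/201$. The constant cannot be raised to $4$.

**Proposition 3.4.** *For $n$ divisible by $6$, there is a $\beta$-SBM with three equal blocks, with $|\beta_u-\beta_v|\le4\log n$ and with all variances in (R2) at least $n/24$, in which the expected fraction of the fiber reachable from $G$ by switches is $O(n^{-1/2})$.*

*Proof.* Split each block $B_i$ into halves $H_i$ and $L_i$. Set $\alpha=0$, with $\beta_u=2\log n$ on $H=\bigcup H_i$ and $\beta_u=-2\log n$ on $L=\bigcup L_i$. Each dyad between $H$ and $L$ is an edge with probability $1/2$.

With probability at least $1-n^{-2}$, the set $H$ is a clique and $L$ spans no edge. These are exactly the graphs maximizing $\sum_{H}\deg u-\sum_L\deg u$, so the whole fiber then has this form. A switch in such a fiber changes only dyads between $H$ and $L$. Its nodes $u,v$ therefore lie in the same half of a block, and it preserves the number $e(H_1,L_2)$ of edges between $H_1$ and $L_2$.

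Now fix $n/6$ disjoint hexagons $h_1l_2h_3l_1h_2l_3$ with $h_i\in H_i$ and $l_i\in L_i$. Independently, each alternates between edges and non-edges with probability $1/32$. Reversing an alternating hexagon preserves $T$ and changes $e(H_1,L_2)$ by one. Given everything except the orientations of the $N$ alternating hexagons, $e(H_1,L_2)$ is a translate of $\mathrm{Bin}(N,1/2)$. Hence $\mathbb E\max_y\mathbb P(e(H_1,L_2)=y\mid T)=O(n^{-1/2})$. ∎

## 4. The structure of a typical fiber

From now on the model is $\ell$-regular and $n$ is large. The letters $c,C$ denote positive absolute constants. A quantity is *negligible*, and is written $\varepsilon$, if it is at most $Ce^{-c\ell^2}$. All three may change from line to line. Since $\ell\ge\log n$, a negligible quantity remains so after taking a square root or multiplying by $n^C$ or $e^{C\ell}$.

For a function $f$ with values in a Euclidean space, $\operatorname{Var}f$ means $\mathbb E|f-\mathbb Ef|^2$. Poincaré inequalities extend to such functions by summing over coordinates. Define
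$$\mathcal E(f)=\mathbb E\sum_{g'\sim G}|f(G)-f(g')|^2 .$$

**Theorem 4.1.** *Every function $f$ from graphs to the unit ball of a Euclidean space satisfies*
$$\mathbb E\operatorname{Var}\big(f(G)\mid T(G)\big)\le n^C\,\mathcal E(f)+\varepsilon .$$

Appendix D deduces Theorem 3.1 from this inequality. We prove the inequality by first fixing the profile and then letting it move.

### 4.1. Fixing the profile

We use two known spectral gap bounds, each valid whenever the state space has more than one element. The lazy swap chain on $a\times b$ binary matrices with given margins has gap at least $\binom a2^{-1}\binom b2^{-1}$ (Fu, Qin and Wang, 2026, Theorem 2.2). The lazy switch chain on simple graphs with $a\ge4$ nodes and a given degree sequence has gap at least $[24a^2\binom a4]^{-1}$ (OpenAI, 2026, Theorem 1.1).

**Proposition 4.2.** $\mathbb E\operatorname{Var}(f(G)\mid r(G))\le n^6\,\mathcal E(f)$.

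*Proof.* Given $r(G)$, the graphs within blocks and the bipartite graphs between blocks are independent, and each is uniform subject to its degrees. Every move of the two chains above, applied to one of these pieces, is a switch in our sense. Both gaps are at least $n^{-6}$, and transition probabilities are at most one. Tensorization of variance gives the claim. ∎

### 4.2. Moving the profile

Let
$$W=\Big\{w\in\mathbb R^{n\times k}:\sum_{u\in B_i}w_{uj}=0\text{ for all }i,j\Big\},\qquad W_0=\ker T\subset W .$$
Order the nodes of each block, and write $e_{uj}$ for the unit arrays. Let $\mathcal B$ consist of the arrays
$$e_{uj}-e_{vj}-e_{u,j+1}+e_{v,j+1},\qquad u,v\text{ consecutive in a block},\quad j<k. \tag{4.1}$$
These form a basis of the lattice $W_0\cap\mathbb Z^{n\times k}$. The coefficients of an array in this basis are rectangular partial sums of its entries.

The next proposition is the core of the proof.

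**Proposition 4.3.** *There are a random variable $X$ with finitely many values, an integer array $a(X)$, and a Euclidean norm $\|\cdot\|$ on $W$ with the following properties. Let $\Xi$ be independent of $X$, with $\mathbb P(\Xi=w)\propto e^{-\|w\|^2/2}$ on $W\cap\mathbb Z^{n\times k}$. Put $R=a(X)+\Xi$ and $\tau=T(R)$. Then, for every function $\varphi$ from $\mathbb Z^{n\times k}$ to a Euclidean unit ball:*

*(a) the total variation distance between $R$ and $r(G)$ is negligible;*

*(b) $\mathbb E\operatorname{Var}(\varphi(R)\mid X,\tau)\le n^C\sum_{b\in\mathcal B}\mathbb E|\varphi(R+b)-\varphi(R)|^2$;*

*(c) $\mathbb E\operatorname{Var}(\varphi(R)\mid\tau)\le Cn^2\,\mathbb E\operatorname{Var}(\varphi(R)\mid X,\tau)+\varepsilon$.*

Part (a) writes the law of the profile as a mixture of lattice Gaussians. Part (b) says that each component has no bottleneck when restricted to a fiber, and part (c) says the same of the mixture. They are proved in Appendices A, B and C.

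*Proof of Theorem 4.1.* Let $\varphi(r)=\mathbb E[f(G)\mid r(G)=r]$, with $\varphi(r)=0$ if $r$ is not a profile. Proposition 4.2 gives
$$\Delta:=\mathbb E|f(G)-\varphi(r(G))|^2\le n^6\mathcal E(f).$$
Moreover,
$$\mathbb E\operatorname{Var}(f(G)\mid T(G))=\Delta+\min_\psi\mathbb E|\varphi(r(G))-\psi(T(G))|^2,$$
where $\psi$ ranges over functions into the unit ball. By (a), this minimum is within $\varepsilon$ of $\mathbb E\operatorname{Var}(\varphi(R)\mid\tau)$. Applying (c), (b), and then (a) again bounds it by
$$n^C\sum_{b\in\mathcal B}\mathbb E|\varphi(r(G)+b)-\varphi(r(G))|^2+\varepsilon. \tag{4.2}$$

Fix $b$ as in (4.1). By (R1), $p_{vw}(1-p_{uw})\ge p_{uw}(1-p_{uw})/\ell$. By (R2), except with negligible probability, some $w\in B_j\setminus\{u,v\}$ is therefore adjacent to $v$ and not to $u$. Likewise some $x\in B_{j+1}\setminus\{u,v\}$ is adjacent to $u$ and not to $v$.

Switching on the first such $w,x$ gives a graph $G'\sim G$ with profile $r(G)+b$. The map $G\mapsto G'$ is at most $n^2$-to-one and joins graphs of equal probability. Inserting $f(G)$ and $f(G')$ shows that the term for $b$ in (4.2) is at most $3n^2\Delta+3\mathcal E(f)+3\Delta+\varepsilon$. Since $|\mathcal B|\le n^2$, the theorem follows. ∎

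## 5. Discussion

A Markov basis must connect every fiber, including fibers that the model almost never produces. Theorem 3.1 shows that for regular $\beta$-SBMs the quadratic moves already suffice for the purposes of testing, and that they converge in polynomial time. Proposition 3.4 shows that longer moves become necessary, even for typical data, once the degrees within a block are heterogeneous enough.

The result is asymptotic. We have not optimized the exponents, and they do not give practical run lengths. The proof does not cover bounded expected degrees, because it extracts noise from polylogarithmically many edges at each node. It also does not control the chain from networks far from the null model, beyond the range in Remark 3.3. These seem the most useful directions for further work.

## Appendix A. Gaussian noise in the profile

We construct $X$, $a(X)$ and the norm, and prove Proposition 4.3(a). A *block pair* is the set of dyads between $B_i$ and $B_j$, where $i=j$ is allowed.

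**Scales.** By (R1), the edge odds within a block pair vary by a factor of at most $\ell^2$. Thus either all of them are at most $\ell$, or all their reciprocals are. In the first case call a dyad *marked* if it is an edge. Otherwise call it marked if it is a non-edge.

Let $\pi_{ij}$ be the largest marking probability in the block pair. Every dyad in the pair satisfies
$$\pi_{ij}/\ell^2\le\mathbb P(\text{marked})\le\pi_{ij},\qquad\mathbb P(\text{unmarked})\ge1/(2\ell). \tag{A.1}$$
Put
$$\lambda_{ij}=n_j\pi_{ij},\qquad\mu_{ij}=n_in_j\pi_{ij},\qquad D_{ij}=\lfloor\lambda_{ij}/\ell^{55}\rfloor .$$
Condition (R2) gives $n_j\ge\lambda_{ij}\ge\ell^{200}$.

**Hinges and banks.** On each block $B_i$ fix a connected 4-regular graph $\Gamma_i$ whose Laplacian $L_i$ has all nonzero eigenvalues in $[c,8]$. Such expanders exist on every sufficiently large node set and have diameter $O(\log n)$ (Hoory, Linial and Wigderson, 2006).

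A *hinge of type* $(uv,j)$ is a pair of dyads $\{uw,vw\}$, where $uv$ is an edge of some $\Gamma_i$ and $w\in B_j\setminus\{u,v\}$. It is *active* if exactly one of its dyads is an edge of $G$.

Each dyad lies in at most eight hinges. Let each dyad choose one of them uniformly and independently, and keep the hinges chosen by both their dyads. The kept hinges are disjoint. Hinges of a given type are kept independently, with probability at least $1/64$. By Chernoff's bound there is therefore a fixed disjoint family containing at least $n_j/100$ hinges of every type $(uv,j)$.

From this family, form $D_{ij}$ disjoint *banks* for each type $(uv,j)$ with $uv\in\Gamma_i$. Each bank is an ordered list of $\lceil\ell^{22}/\pi_{ij}\rceil$ hinges of that type. This uses at most $2n_j/\ell^{33}$ hinges per type, so there are enough. For a bank $\gamma$ of type $(uv,j)$, put $b_\gamma=e_{uj}-e_{vj}\in W$. Moving the edge of an active hinge from $v$ to $u$ adds exactly $b_\gamma$ to the profile.

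**One Gaussian from each bank.** Let $\rho(y)\propto\exp(-y^2/(2\ell^4))$ on $\mathbb Z$, and let $\rho^\circ$ be $\rho$ conditioned on $|y|\le\ell^3$. Their total variation distance is negligible.

Fix a bank $\gamma$ of type $(uv,j)$. By (A.1), its expected number of active hinges is at least $\ell^{19}/2$, so it has at least $\ell^{18}$ except with negligible probability. In that case, split the first $\ell^{18}$ active hinges into $\ell^{10}$ groups of size $N=\ell^8$.

Condition on the set of active hinges and on the states of the inactive ones. Each active hinge then has its edge at $u$ independently, with probability
$$q=\frac{e^{\beta_u}}{e^{\beta_u}+e^{\beta_v}}\in\Big[\frac1{\ell+1},\frac\ell{\ell+1}\Big].$$
Thus the numbers of edges at $u$ in the groups are independent, with the $\mathrm{Bin}(N,q)$ mass function $\mathsf b$.

Let $y_0$ be a mode of $\mathsf b$. Within distance $\ell^3$ of $y_0$, consecutive values of $\mathsf b$ have ratio $1+O(\ell^{-4})$. Since $\mathsf b(y_0)\ge1/(N+1)$, we have $\mathsf b\ge1/(2N)$ on that range.

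For each group, with count $y$, toss an independent coin with heads probability
$$\frac{\rho^\circ(y-y_0)}{2N\,\mathsf b(y)}\le1 .$$
Each group shows heads with overall probability $1/(2N)$. Given heads, its value $y-y_0$ has law $\rho^\circ$.

The bank *succeeds* if it has enough active hinges and some group shows heads. Failure has negligible probability. On success, let $\zeta_\gamma=y-y_0$ for the first group showing heads. On failure, let $\zeta_\gamma=0$.

Let $X$ consist of $G$ and all the coins, and define
$$a(X)=r(G)-\sum_\gamma\zeta_\gamma b_\gamma. \tag{A.2}$$
We record three properties for Appendix C.

- The banks, each with its coins, and the individual dyads outside banks are independent.
- The array $a(X)$ is a sum of contributions from these independent pieces.
- The array $a(X)$ is the profile of a graph, obtained by resetting each selected count to $y_0$. Its entries therefore lie in $\{0,\dots,n-1\}$.

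In a successful bank, condition on the set of active hinges, the index of the selected group, and the states of all hinges outside that group. This fixes the bank's contribution to $a(X)$, while $\zeta_\gamma$ still has law $\rho^\circ$. Consequently $r(G)$ is within negligible total variation distance of
$$a(X)+\sum_\gamma\zeta'_\gamma b_\gamma, \tag{A.3}$$
where the $\zeta'_\gamma$ have law $\rho$ and are independent of each other and of $X$.

**The norm.** The matrix
$$\Sigma=\ell^4\sum_\gamma b_\gamma b_\gamma^{\mathsf T}=\bigoplus_{i,j}\ell^4D_{ij}L_i$$
is positive definite on $W$. Define $\|w\|^2=w^{\mathsf T}\Sigma^{-1}w$ for $w\in W$. The eigenvalue bounds for $L_i$ give
$$\frac1n\sum_{u,j}w_{uj}^2\ \le\ \|w\|^2\ \le\ \ell^{52}\sum_{u,j}\frac{w_{uj}^2}{\lambda_{z(u)j}}. \tag{A.4}$$

We need the following form of the smoothing lemma of Micciancio and Regev (2007).

**Lemma A.1.** *Let $\Lambda$ be a lattice of rank at most $n^2$ in a Euclidean space, with a basis of vectors of length at most $1/\ell$. Then $\sum_{v\in\Lambda}e^{-|v-\xi|^2/2}$ varies by a factor of at most $1+\varepsilon$ as $\xi$ ranges over the span of $\Lambda$.*

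*Proof.* For $0<h\le1/\ell$, Poisson summation gives, uniformly in $x$,
$$\sum_{y\in\mathbb Z}e^{-h^2(y-x)^2/2}=\frac{\sqrt{2\pi}}h\big(1+O(e^{-2\pi^2\ell^2})\big).$$
Use this to sum over the coefficient of the first basis vector. What remains is the corresponding sum for the other basis vectors, projected orthogonally to the first. Projection does not increase their lengths, so the step can be repeated. ∎

*Proof of Proposition 4.3(a).* Fix $w\in W\cap\mathbb Z^{n\times k}$. Since the $\Gamma_i$ are connected, the equation $\sum\zeta'_\gamma b_\gamma=w$ has integer solutions. They form a coset of the lattice of integer circulations on the multigraphs obtained by repeating each edge of $\Gamma_i$ exactly $D_{ij}$ times.

The fundamental cycles of breadth-first spanning trees form a basis of this lattice. In the norm $|\zeta'|/\ell^2$, they have length $O(\sqrt{\log n})/\ell^2\le1/\ell$. The shortest real solution has length $\|w\|$ in the same norm. By Pythagoras and Lemma A.1,
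$$\mathbb P\Big(\sum_\gamma\zeta'_\gamma b_\gamma=w\Big)=(1\pm\varepsilon)\,\mathbb P(\Xi=w)$$
uniformly in $w$. Combine this with (A.3). ∎

## Appendix B. One Gaussian component

For a value $\tau$ of $T(R)$, let $\Lambda_\tau=\{r\in\mathbb Z^{n\times k}:T(r)=\tau\}$ and fix $r_\tau\in\Lambda_\tau$. Let $\Pi$ be the orthogonal projection of $(W,\|\cdot\|)$ onto $W_0^\perp$. For $\xi\in r_\tau+W_0$, put
$$\Theta(\xi)=\sum_{r\in\Lambda_\tau}e^{-\|r-\xi\|^2/2},\qquad \mathsf N_\xi(r)=\frac{e^{-\|r-\xi\|^2/2}}{\Theta(\xi)}\quad(r\in\Lambda_\tau).$$
By (A.4), the basis $\mathcal B$ satisfies the hypothesis of Lemma A.1. Hence $\Theta$ is constant up to a factor $1\pm\varepsilon$.

The values $x$ of $X$ compatible with $\tau$ are those with $r_\tau-a(x)\in W$. This says exactly that $x$ has the prescribed number of edges in every block pair. For such $x$, define
$$\xi(x)=a(x)+\Pi(r_\tau-a(x)).$$
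By Pythagoras, $R$ has law $\mathsf N_{\xi(X)}$ given $(X,\tau)$, and
$$\mathbb P(X=x\mid\tau)\ \propto\ \mathbb P(X=x)\,e^{-\|\Pi(r_\tau-a(x))\|^2/2}\,\Theta(\xi(x)). \tag{B.1}$$

*Proof of Proposition 4.3(b).* We prove the inequality for every $\mathsf N_\xi$. Use $\mathcal B$ to identify $\Lambda_\tau$ with $\mathbb Z^m$, where $m\le n^2$. Then $\mathsf N_\xi(y)\propto\exp(-\frac12(y-\xi)^{\mathsf T}Q(y-\xi))$.

If $w\in W_0$ has coefficient vector $y$, then $n^{-2}|y|\le|w|\le4|y|$ in the standard norms. So (A.4) gives
$$n^{-5}I\preceq Q\preceq(2\ell^2)^{-1}I .$$

Draw $\eta\in\mathbb R^m$ from the normal distribution with mean $\xi$ and covariance $Q^{-1}-\ell^2I$. Given $\eta$, draw $y\in\mathbb Z^m$ from the product distribution $\mathsf M_\eta(y)\propto\exp(-|y-\eta|^2/(2\ell^2))$. By Lemma A.1 its normalizing constant is independent of $\eta$, up to a factor $1\pm\varepsilon$. The convolution formula for normal densities then shows that the marginal law of $y$ is pointwise within a factor $2$ of $\mathsf N_\xi$. It suffices to prove the inequality for this marginal law.

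Let $F(\eta)$ and $V(\eta)$ be the mean and variance of $\varphi$ under $\mathsf M_\eta$. Then $\partial_iF=\ell^{-2}\operatorname{Cov}_{\mathsf M_\eta}(\varphi,y_i)$. Since $y_i$ has variance $O(\ell^2)$, we get $|\partial_iF|^2\le V$. The Gaussian Poincaré inequality yields
$$\operatorname{Var}\varphi(y)=\mathbb EV+\operatorname{Var}F\le(1+n^7)\,\mathbb EV .$$

In each factor of $\mathsf M_\eta$, the tail beyond a point, on the side away from $\eta_i$, has mass at most $C\ell$ times the mass of that point. Cheeger's inequality and tensorization give
$$V(\eta)\le C\ell^2\sum_{i=1}^m\mathbb E_{\mathsf M_\eta}|\varphi(y+e_i)-\varphi(y)|^2 .$$
Average over $\eta$ and use $\ell\le n$. ∎

We also record that nearby centers give nearby means. Completing the square,
$$\sum_r\frac{\mathsf N_{\xi'}(r)^2}{\mathsf N_\xi(r)}=e^{\|\xi-\xi'\|^2}\,\frac{\Theta(2\xi'-\xi)\,\Theta(\xi)}{\Theta(\xi')^2}.$$
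If $\|\xi-\xi'\|\le1$, this is at most $3$. Cauchy–Schwarz then gives
$$|\mathbb E_{\mathsf N_{\xi'}}\varphi-\mathbb E_{\mathsf N_\xi}\varphi|^2\le2\operatorname{Var}_{\mathsf N_\xi}\varphi. \tag{B.2}$$

## Appendix C. The mixture of components

### C.1. An Ising model with a convex penalty

For $s\in\{\pm1\}^m$, let $s^e$ denote $s$ with coordinate $e$ reversed. The following lemma places no bound on the largest eigenvalue of $J$.

**Lemma C.1.** *There is an absolute constant $\delta_0>0$ such that the following holds. Let $J$ be positive semidefinite, with $\sum_hJ_{eh}^2\le\delta_0$ for every $e$. Then $\nu(s)\propto\exp(-\frac12s^{\mathsf T}Js)$ satisfies*
$$\operatorname{Var}_\nu F\le\sum_e\mathbb E_\nu|F(s)-F(s^e)|^2\qquad\text{for all }F.$$

*Proof.* We may take $F$ real. Put
$$\nabla_eF(s)=F(s)-F(s^e),\qquad H_e=\sum_{h\ne e}J_{eh}s_h,\qquad c_e=\frac{e^{s_eH_e}}{2\cosh H_e}.$$
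The operator $\mathcal L_eF=c_e\nabla_eF$ subtracts from $F$ its conditional mean given the other coordinates, so it is an orthogonal projection in $L^2(\nu)$. Let $\mathcal L=\sum_e\mathcal L_e$ and
$$\mathcal D=\mathbb E_\nu[F\,\mathcal LF]=\sum_e\mathbb E_\nu(\mathcal L_eF)^2=\tfrac12\sum_e\mathbb E_\nu\, c_e(\nabla_eF)^2 .$$

Fix $e\ne h$ and all coordinates other than $s_e,s_h$. On the resulting square of four points, write $H_e=x+J_{eh}s_h$ and $H_h=y+J_{eh}s_e$. The weight $\omega=\nu c_ec_h$ has the form
$$\omega=\omega_0\,\exp\!\big(J_{eh}(s_es_h+\tanh x\tanh y)\big)\,\frac{\cosh x\,\cosh y}{\cosh H_e\,\cosh H_h},$$
where $\omega_0>0$ is constant on the square.

Let $\psi_e=s_e-\tanh H_e$, so that $|\psi_e|\le2$. Taylor expansion gives, uniformly in $x$ and $y$,
$$\log(\omega/\omega_0)=J_{eh}(s_e-\tanh x)(s_h-\tanh y)+O(J_{eh}^2).$$
Hence $1-\omega_0/\omega=J_{eh}\psi_e\psi_h+O(J_{eh}^2)$.

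The sum of $\nabla_eF\,\nabla_hF$ over the four points is the square of the mixed second difference of $F$. The part with constant weight $\omega_0$ is therefore nonnegative. Dropping it and summing over squares,
$$\mathbb E_\nu[\mathcal L_eF\,\mathcal L_hF]\ \ge\ J_{eh}\,\mathbb E_\nu[\psi_e\mathcal L_eF\cdot\psi_h\mathcal L_hF]-CJ_{eh}^2\,\mathbb E_\nu|\mathcal L_eF\,\mathcal L_hF| .$$

Now sum over $e\ne h$. Since $J\succeq0$ and $J_{ee}\le\sqrt{\delta_0}$, the first terms total at least $-4\sqrt{\delta_0}\,\mathcal D$. The second terms total at least $-C\delta_0\mathcal D$. For small $\delta_0$ we obtain $\mathbb E_\nu(\mathcal LF)^2\ge\mathcal D/2$.

Thus every nonzero eigenvalue of $\mathcal L$ is at least $1/2$. Its kernel consists of the constants, so $\operatorname{Var}_\nu F\le2\mathcal D$. ∎

### C.2. Exchanging parts of two samples

Given $\tau$, let $X$ and $Y$ be independent samples from (B.1). Unconditionally, each has the law constructed in Appendix A.

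In each block pair, $X$ and $Y$ have the same number of edges. Independently for each block pair, choose a uniform perfect matching between the edges of $X$ absent from $Y$ and the edges of $Y$ absent from $X$. Let $M$ be the union of these matchings, viewed as a set of unordered pairs of dyads.

Consider the dyads that are matched or lie in a bank. Join two of them if they are partners in $M$ or belong to the same bank. The connected components, together with the coins of their banks, are called *clusters*. Discard those on which $X$ and $Y$ agree entirely. There are at most $n^2$ clusters.

Each cluster $h$ lies in one block pair and contains equally many edges of $X$ and $Y$. Let $v_h$ be half the difference between its contributions to $a(X)$ and $a(Y)$. Then $v_h\in W$.

**Lemma C.2.** *Except with negligible probability,*
$$\max_h\|v_h\|^2\le\ell^{-96}\qquad\text{and}\qquad\Big\|\sum_hx_hv_h\Big\|^2\le3\ell^{78}\sum_hx_h^2\quad\text{for all real }(x_h). \tag{C.1}$$

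*Proof.* By (A.1) and Chernoff's bound, both $X$ and $Y$ have the following properties except with negligible probability:

- each bank has at most $\ell^{23}$ marked dyads;
- each $u\in B_i$ has at most $2\lambda_{ij}$ marked dyads into $B_j$;
- each block pair has at least $\mu_{ij}/(5\ell^2)$ marked dyads.

*The samples differ in many dyads.* Fix a block pair and write $\mu=\mu_{ij}$. We claim that, except with negligible probability, at least $\mu/\ell^4$ of its dyads are marked in $X$ and unmarked in $Y$.

For a fixed value $x$ of $X$ with the properties above, let $E_x$ be the set of values of $Y$ for which the claim fails. Under the unconditional law of $Y$, the number in question has mean at least $\mu/(10\ell^3)$. Hence $\mathbb P(Y\in E_x)\le e^{-c\mu/\ell^3}$.

Let $A$ consist of the entries of $a(Y)$ belonging to this block pair. It takes at most $n^{n_i+n_j}$ values. Different block pairs are independent, and $\tau$ depends on $Y$ only through $a(Y)$. So, given $A$, the restriction of $Y$ to this block pair is independent of $(X,\tau)$. Summing over the values $x$ with the properties above, the failure probability is at most
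$$\sum_{A_0}\sum_x\mathbb P(X=x\mid A=A_0)\,\mathbb P(Y\in E_x,\ A=A_0)\le n^{n_i+n_j}e^{-c\mu/\ell^3}.$$
This is negligible because $\mu\ge\ell^{200}\max(n_i,n_j)$.

*Clusters are small.* Fix $X,Y$ with all these properties. The block pair contains at most $4\mu/\ell^{55}$ banks, each with at most $2\ell^{23}$ matched dyads. Explore the cluster of a given bank by revealing, one at a time, the partners of matched dyads in the banks found so far.

During the first $2\ell^{25}$ steps, each new partner lies in a bank with conditional probability at most
$$\frac{8\mu/\ell^{32}}{\mu/(2\ell^4)}=16\ell^{-28}.$$
If the cluster has more than $\ell^2$ banks, this happens at least $\ell^2$ times in those steps. That has probability at most $(32\ell^{-3})^{\ell^2}$. By a union bound, we may assume that every cluster has at most $\ell^2$ banks, and so at most $4\ell^{25}$ matched dyads.

*The norm bounds.* Since $|\zeta_\gamma|\le\ell^3$, formula (A.2) now gives
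$$\sum_{u,j}|v_h(u,j)|\le\ell^{26},\qquad\sum_h|v_h(u,j)|\le2\lambda_{ij}+4\ell^3D_{ij}\le3\lambda_{ij}\quad(u\in B_i).$$
The first bound and (A.4) give $\|v_h\|^2\le\ell^{52+52-200}$. By the second bound and Cauchy–Schwarz,
$$\Big(\sum_hx_hv_h(u,j)\Big)^2\le3\lambda_{ij}\sum_hx_h^2\,|v_h(u,j)| .$$
Substituting into (A.4) gives the rest of (C.1). ∎

*Proof of Proposition 4.3(c).* Put
$$\Phi(X)=\mathbb E[\varphi(R)\mid X,\tau],\qquad V(X)=\operatorname{Var}(\varphi(R)\mid X,\tau),$$
suppressing $\tau$ from the notation. Then
$$\mathbb E\operatorname{Var}(\varphi(R)\mid\tau)=\mathbb EV(X)+\tfrac12\mathbb E|\Phi(X)-\Phi(Y)|^2. \tag{C.2}$$

Exchange $X$ and $Y$ on any set of clusters. This preserves the edge counts in every block pair, and the product of the unconditional probabilities of $X$ and $Y$. The matching $M$ remains admissible with the same conditional probability, and the clusters do not change. The vectors $v_h$ change only in sign, so (C.1) holds either everywhere or nowhere on the orbit of $(X,Y)$ under these exchanges.

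Condition on $\tau$, $M$, and an orbit satisfying (C.1). Choose a reference point in the orbit, and label its elements $(X^s,Y^s)$ by sign vectors, with $s_h=-1$ on the exchanged clusters. Then $Y^s=X^{-s}$ and, for a fixed array $\bar a$,
$$a(X^s)=\bar a+\sum_hs_hv_h,\qquad a(Y^s)=\bar a-\sum_hs_hv_h .$$
By (B.1) and the parallelogram identity, the conditional law of $s$ is pointwise within a factor $1\pm\varepsilon$ of
$$\nu(s)\propto\exp\Big(-\Big\|\Pi\sum_hs_hv_h\Big\|^2\Big).$$

This is the measure of Lemma C.1 with $J_{eh}=2\langle\Pi v_e,\Pi v_h\rangle$, in the inner product of $\|\cdot\|$. The matrix $J$ is positive semidefinite. By (C.1) and duality,
$$\sum_hJ_{eh}^2=4\sum_h\langle\Pi v_e,v_h\rangle^2\le12\ell^{78}\|v_e\|^2\le12\ell^{-18}\le\delta_0 .$$

Apply the lemma to $F(s)=\Phi(X^s)$. Reversing $s_h$ moves the center $\xi(X^s)$ by at most $2\|v_h\|\le1$. So (B.2) gives $|F(s)-F(s^h)|^2\le2V(X^s)$. Since $\nu(-s)=\nu(s)$,
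$$\mathbb E_\nu|F(s)-F(-s)|^2\le4\operatorname{Var}_\nu F\le8n^2\,\mathbb E_\nu V(X^s).$$

Return to the true conditional law and average over $\tau$, $M$ and the orbit. The orbits violating (C.1) contribute a negligible amount, because $|\Phi|\le1$. Hence
$$\mathbb E|\Phi(X)-\Phi(Y)|^2\le Cn^2\,\mathbb EV(X)+\varepsilon,$$
and (C.2) completes the proof. ∎

## Appendix D. Proof of Theorem 3.1

**Restriction to one fiber.** Let $C_1$ be the exponent in Theorem 4.1. For a fiber $\mathcal F$, define $\operatorname{Var}_{\mathcal F}$ and $\mathcal E_{\mathcal F}$ using the uniform law on $\mathcal F$.

On each fiber, choose $f$ to maximize $\operatorname{Var}_{\mathcal F}f-n^{C_1}\mathcal E_{\mathcal F}(f)$ among functions into the unit ball of the Euclidean space indexed by all graphs. The maximum is nonnegative, and by Theorem 4.1 its expectation over fibers is negligible. By Markov's inequality, all fibers outside a set of negligible probability satisfy
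$$\operatorname{Var}_{\mathcal F}f\le n^{C_1}\mathcal E_{\mathcal F}(f)+\varepsilon\qquad\text{for all such }f. \tag{D.1}$$
Fix a fiber satisfying (D.1).

**Mixing from half of the fiber.** Run the chain from a uniform $G_0\in\mathcal F$. The conditional entropies $H_s=H(G_s\mid G_0)$ lie in $[0,n^2]$ and satisfy
$$H_{s+1}-H_s=\mathbb E\,\mathrm{KL}\big(K^s(G_1,\cdot)\,\|\,K^{s+1}(G_0,\cdot)\big).$$
Put $t_1=\lceil n^{C_1+7}/(\kappa\delta^2)\rceil$. For some $s<t_1$, this increment is at most $n^2/t_1$.

Consider the unit vectors $f(g)=\sqrt{K^s(g,\cdot)}$ and $f^+(g)=\sqrt{K^{s+1}(g,\cdot)}$. Relative entropy dominates squared Hellinger distance, so
$$\mathbb E|f(G_1)-f^+(G_0)|^2\le n^2/t_1 .$$
A graph has at most $n^4$ neighbors under switches, each reached with probability at least $\kappa$, and the chain stays put with probability at least $1/2$. The triangle inequality through $f^+(g)$ therefore gives $\mathcal E_{\mathcal F}(f)\le6n^6/(\kappa t_1)$.

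Let $G^*$ be an independent uniform element of $\mathcal F$. The uniform law is the average of $K^s(G^*,\cdot)$, and total variation distance is at most Hellinger distance. By (D.1) and $\delta\ge e^{-\ell}$,
$$\mathbb E\,d_{t_1}(G_0)\le\mathbb E\,d_s(G_0)\le\mathbb E|f(G_0)-f(G^*)|\le(2\operatorname{Var}_{\mathcal F}f)^{1/2}\le\delta/4 .$$
Hence $A=\{g\in\mathcal F:d_{t_1}(g)\le\delta/2\}$ contains at least half of $\mathcal F$.

**Reaching that half.** Let $u_s(g)$ be the probability that the chain started at $g$ avoids $A$ at times $0,\dots,s$. Then $u_{s+1}=\mathbf 1_{A^c}Ku_s$.

Work in $L^2$ of the uniform law on $\mathcal F$. Since $u_s$ vanishes on $A$, we have $\operatorname{Var}_{\mathcal F}u_s\ge\|u_s\|_2^2/2$. Laziness gives $0\preceq K\preceq I$, so by (D.1),
$$\|u_{s+1}\|_2^2\le\langle u_s,Ku_s\rangle\le\|u_s\|_2^2-\frac\kappa2\mathcal E_{\mathcal F}(u_s)\le\|u_s\|_2^2-\frac{\kappa}{4n^{C_1}}\big(\|u_s\|_2^2-2\varepsilon\big).$$
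It follows that $\|u_{t_2}\|_2^2$ is negligible for $t_2=\lceil4n^{C_1}\ell^2/\kappa\rceil$.

By the strong Markov property and the monotonicity of $d_t$ in $t$,
$$d_{t_1+t_2}(g)\le\delta/2+u_{t_2}(g).$$
The fraction of $\mathcal F$ on which $u_{t_2}>\delta/2$ is at most $4\|u_{t_2}\|_2^2/\delta^2$, which is negligible. Thus $\mathbb P(d_{t_1+t_2}(G)>\delta)$ is negligible, and is at most $e^{-\ell}$ for large $n$. Finally, $t_1+t_2\le n^C/(\kappa\delta^2)$. ∎
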